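# Learning sparse models from one persistent trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rates of sparse linear regression when the covariates are persistent time series observed along a single path of length $T$. Suppose that $s$ of the $p$ coefficients are nonzero, and put $k=s\log(ep/s)$. For unit-root covariates, the optimal Euclidean error is $\Theta(k/T)$, and so are the optimal squared errors of the in-sample fit and of the one-step forecast. Up to logarithms, the best previous guarantees for these three losses were $s^{3/2}/T$, $s^2/T$ and $s^4/T$. Our estimator is the Lasso, with each covariate standardized by its variation within about $k$ consecutive blocks of time. It estimates the coefficients optimally for every unknown mixture of stationary, long-memory, nearly integrated and integrated covariates without cointegration. We also show that the customary choice of penalty cannot attain the optimal rate.

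## 1 Introduction

Many series used for prediction, such as prices, interest rates and valuation ratios, forget their shocks slowly or never. A forecaster often has one history of these series, with more candidate covariates than observations, and fits a sparse regression to it. How accurate can the result be?

Two special cases are classical. With independent observations, the optimal Euclidean error is of order $\sqrt{k/T}$, where $k=s\log(ep/s)$ [RWY11]. With a fixed number of random-walk covariates, least squares converges at the faster rate $1/T$ [Sto87]. For many random-walk covariates, Mei and Shi [MS24] proved that the Lasso has error at most $s^{3/2}/T$, up to logarithms. This exceeds the natural guess $\sqrt s/T$ by a factor of $s$. To our knowledge, it has remained open how much of that factor is necessary, and what the optimal rate is.

We answer this question with a construction that parallels a result of Tu, Frostig and Soltanolkotabi [TFS22]. They showed that least squares in dimension $n$ needs neither mixing nor stability once the data consist of $m\gtrsim n$ independent trajectories. We have only one trajectory, but we can create more. Cut a random walk with iid steps into $m$ equal blocks and subtract the mean of each block: the pieces are now independent copies of one process. This discards only $m$ dimensions of the sample space. Sparse regression needs $m\asymp k$ trajectories, and already pays for $k$ degrees of freedom, so these artificial resets cost only a constant factor.

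**Theorem 1.1** (informal; error rates with unit roots). *For random-walk covariates, unit noise level and $T\gtrsim k$, the minimax Euclidean error is $\Theta(k/T)$. The minimax squared errors of the in-sample fit and of the one-step forecast are also $\Theta(k/T)$.*

Thus the truth lies strictly between the known bound and the natural guess. In particular, consistent forecasting is possible whenever $k=o(T)$.

In practice, covariates differ in persistence, and the differences are unknown. Let $G_j(h)$ be the variance that covariate $j$ accumulates in $h$ steps when driven by white noise. It equals $1$ for a memoryless series and $h$ for a random walk.

**Theorem 1.2** (informal; error rate with mixed persistence). *Let each covariate have an arbitrary nonnegative, nonincreasing impulse response. For every such collection, the minimax rate of $\sum_jG_j(T/k)(\hat\beta_j-\beta_j)^2$ is $\Theta(k/T)$. A weighted Lasso attains it without knowing the impulse responses.*

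The improvement could not have come from a better analysis of the earlier procedure.

**Theorem 1.3** (informal; the customary penalty is too large). *For random-walk covariates, a Lasso whose penalty dominates the correlations between the covariates and the noise has worst-case Euclidean error $\Omega(s^{3/2}/T)$.*

## 2 Related work

For independent data, see [BRT09] for the restricted eigenvalue analysis of the Lasso, and [RWY11, BLT18] for minimax rates and adaptation. Basu and Michailidis [BM15] treat stationary Gaussian series using the Hanson–Wright inequality, which we also use. Their conditions involve the supremum of the covariates' spectral density, which diverges as a root approaches one.

**Regression with unit roots.** Penalized estimators for integrated covariates are studied in [SW21, LSG22]. The closest work is [MS24], which allows $p>T$ and proves a restricted eigenvalue bound that deteriorates like $1/(s\log p)$. Gao, Lee, Mei and Shi [GLMS24] extend that analysis to local unit roots and develop inference. Section 5.2 compares the rates and assumptions.

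**Learning from trajectories.** Our condition on the number of blocks resembles that of the many-trajectory upper bound [TFS22, Theorem 5.2], and we build on that paper's observation that the Gram matrix of an $n$-dimensional random walk has many small eigenvalues. Applied on a known support, [TFS22, Theorem 6.3] gives a root-mean-square lower bound of order $s/T$ for our problem. That paper does not consider sparsity or $p>T$, and it measures prediction error on a fresh trajectory. We forecast along the observed one.

**Other ingredients.** Projecting out a low-dimensional part of the noise to justify a smaller Lasso penalty appears in [DHL17]. Bounding mutual information by Gaussian entropy is standard in sparse recovery [WWR10]. Adding recent residuals to a forecast is the intercept correction of [CH96].

## 3 Problem formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Throughout, $1\le s\le p$ and $k=s\log(ep/s)$. Positive constants $c,C,C_0,C_1,\dots$ depend only on a parameter $\kappa\ge2$ that appears in the assumptions. Unnumbered constants may change between lines.

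### 3.1 Sparse regression from a sequence

For $t=1,\dots,T$, we observe $x_t\in\mathbb R^p$ and $y_t\in\mathbb R$, where
$$
y_t=\alpha+\langle x_t,\beta\rangle+u_t,\qquad x_{t,j}=\sum_{\tau=1}^t g_j(t-\tau)\,e_{\tau,j}.
$$
The intercept $\alpha$, the $s$-sparse vector $\beta$ and the *impulse responses* $g_j$ are unknown. We set $g_j(t)=0$ outside $\{0,\dots,T-1\}$. A random walk has $g_j=1$ on this range.

Let $X\in\mathbb R^{T\times p}$ be the data matrix. Its $j$-th column is $X_j=L_je_{\cdot,j}$, where $(L_j)_{t\tau}=g_j(t-\tau)$. Let $e\in\mathbb R^{pT}$ stack the shocks $e_{\cdot,j}$, and let $P$ be the centering projection on $\mathbb R^T$.

**Assumption 3.1** (Shocks). We have $e=M_e\eta$ and $u=\sigma M_u\eta$. Here $\eta$ is a finite or countable sequence of independent, centered, unit-variance variables with sub-Gaussian norm at most $\kappa$. The linear maps $M_e,M_u$ have operator norm at most $\kappa$, and $\operatorname{Cov}(e)\succeq\kappa^{-2}I$.

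This permits correlation across covariates and across time, as well as deterministic changes in variance.

**Assumption 3.2** (Endogeneity). There is a possibly empty set $U$ of random-walk covariates such that:

1. $\mathbb E[u_te_{\tau,j}]=0$ whenever $j\notin U$ and $\tau\le t$;
2. $\sum_\tau\|\mathbb E[u_te_{\tau,U}]\|\le\kappa\sigma$ for every $t$.

With $U=\emptyset$, this is the usual predictive regression, in which $u_t$ may be strongly correlated with $e_{t+1}$. For random walks, part 2 also allows correlation with past shocks.

The *Gaussian model* is the special case in which $e\sim N(0,I)$ and $u\sim N(0,\sigma^2I)$ are independent. All our lower bounds hold there.

### 3.2 Losses

For real $h\ge1$ and $1\le m\le T$, define
$$
G_j(h)=\sum_{0\le t<h}g_j(t)^2,\qquad |v|_{2,m}^2=\sum_jG_j(T/m)\,v_j^2,\qquad |v|_{1,m}=\sum_jG_j(T/m)^{1/2}|v_j|.
$$
We measure $\Delta=\hat\beta-\beta$ in these two norms, and by the in-sample loss $\|PX\Delta\|^2/T$. The *forecasting problem* is to estimate $\mu_T=\alpha+\langle x_T,\beta\rangle$ from $x_1,\dots,x_T$ and $y_1,\dots,y_{T-1}$.

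## 4 Regular impulse responses: definition and examples

**Definition 4.1** (Regularity). An impulse response $g\ge0$ with $g(0)>0$ is *regular* if
$$
\bar g(a):=\sum_{t\ge a}|g(t+1)-g(t)|\le\kappa\,g(a)\qquad\text{for all integers }a\ge0 .
$$

For an integer $1\le m\le T/2$, split $\{1,\dots,T\}$ into $m$ consecutive blocks of length $\lfloor T/m\rfloor$ or $\lceil T/m\rceil$. Let $Q_m$ be the orthogonal projection that subtracts the mean of each block. Then $I-Q_m$ has rank $m$, and $Q_mP=Q_m$.

In general the centered blocks are dependent. The next lemma shows that they retain the feature of $m$ independent trajectories that we need: no direction in time carries more than a $C/m$ share of the variance.

**Lemma 4.2** (Artificial resets). *If $g_j$ is regular and $1\le m\le T/2$, then*
$$
c\,TG_j(T/m)\le\|Q_mL_j\|_F^2\le C\,TG_j(T/m),\qquad \|Q_mL_j\|_{\rm op}^2\le\frac Cm\|Q_mL_j\|_F^2 .
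$$

### 4.1 Examples

Every nonnegative, nonincreasing $g$ with $g(0)>0$ is regular, since then $\bar g=g$.

**Example 4.1** (Short memory). If $g=(1,0,0,\dots)$, then $G(h)=1$. Short-range dynamics are carried by the shocks.

**Example 4.2** (Autoregressive roots). If $g(t)=\rho^t$ with $0\le\rho\le1$, then $G(h)\asymp(1-\rho+1/h)^{-1}$ for $h\le T$. A locally explosive root $1<\rho\le1+a/T$ is regular when $\kappa\ge2e^a$, and has $G(h)\asymp h$.

**Example 4.3** (Fractional integration). The coefficients of $(1-z)^{-d}$ are nonincreasing for $0<d\le1$. With constants depending on $d$, the function $G(h)$ is of order $1$, $\log(eh)$ or $h^{2d-1}$, according as $d<\frac12$, $d=\frac12$ or $d>\frac12$.

## 5 Risk upper bounds

Throughout this section, Assumptions 3.1 and 3.2 hold and every $g_j$ is regular. The estimator is
$$
\hat\beta\in\arg\min_b\ \frac12\|P(y-Xb)\|^2+\lambda\sum_j\hat w_j|b_j|,\qquad \hat w_j=\|Q_mX_j\|. \tag{5.1}
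$$
The choice $m=1$ gives the ordinary standardized Lasso. We take $m\asymp k$.

**Theorem 5.1** (Upper bound for estimation and in-sample fit). *There are constants $C_0\ge16$, $C_1$ and $C$ with the following property. Let $m=\lceil C_0k\rceil\le T/2$ and $\lambda=C_1\sigma\sqrt{m/s}$. For every $\alpha$ and every $s$-sparse $\beta$, with probability at least $1-e^{-4k}$,*
$$
|\Delta|_{2,k}^2\le C\frac{\sigma^2k}T,\qquad |\Delta|_{1,k}^2\le C\frac{\sigma^2sk}T,\qquad \frac{\|PX\Delta\|^2}T\le C\frac{\sigma^2k}T . \tag{5.2}
$$

When all covariates are of the same type, the first bound gives the following Euclidean rates. Theorem 6.1 shows that each is optimal.

| Covariates | Order of $\lVert\hat\beta-\beta\rVert/\sigma$ |
|---|---|
| Short memory | $\sqrt{k/T}$ |
| Root $\rho\in[0,1]$ | $\sqrt{(1-\rho)k/T}+k/T$ |
| Fractional, $\frac12<d\le1$ | $(k/T)^d$ |
| Unit root or local unit root | $k/T$ |

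The proof also applies with the deterministic weights $\|Q_mL_j\|_F$. For random walks these are all equal. The unweighted Lasso is therefore optimal with a penalty of order $\sigma T/\sqrt s$, an order that decreases with $s$ and does not involve $p$.

Lepski's method [Lep91] removes the need to know $s$. Let $m_r$ be the value of $m$ that Theorem 5.1 prescribes for sparsity $r$. Let $\hat\beta^{(r)}$ and $\hat W_r=\operatorname{diag}(\hat w_j)$ be the corresponding estimate and weights, and let $\bar s\le p$ be the largest $r$ with $m_r\le T/2$. Define $\hat s$ as the smallest $r\le\bar s$ such that
$$
\|\hat W_{r'}(\hat\beta^{(r)}-\hat\beta^{(r')})\|\le C_3\sigma\sqrt{m_{r'}}\qquad\text{for all }r\le r'\le\bar s .
$$

**Corollary 5.2** (Unknown sparsity). *For a suitable $C_3$ and every $s$-sparse $\beta$ with $s\le\bar s$, we have $|\hat\beta^{(\hat s)}-\beta|_{2,k}^2\le C\sigma^2k/T$ with probability at least $1-e^{-k}$.*

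### 5.1 Forecasting

Compute the estimate of Theorem 5.1 from the first $\lfloor T/2\rfloor$ observations. With $h=\lceil T/m\rceil$, put
$$
\hat\mu_T=\langle x_T,\hat\beta\rangle+\frac1h\sum_{t=T-h}^{T-1}\big(y_t-\langle x_t,\hat\beta\rangle\big).
$$
We need the most recent *changes* in the covariates to depend only weakly on the first half of the sample.

**Assumption 5.1** (Distant past).

1. For all $j$ and $T/8\le t\le T-2$, we have $|g_j(t+1)-g_j(t)|^2\le\kappa^2G_j(T)/T^3$.
2. The variables $(e_t,u_t)_{t\le T/2}$ depend only on a set $J$ of coordinates of $\eta$. The submatrix of $M_e$ mapping $\eta_J$ to $(e_t)_{t>3T/4}$ has operator norm at most $\kappa/\sqrt T$.

Part 1 holds in Examples 4.1–4.3 for a suitable $\kappa$. For local explosive roots this is immediate. The other examples are convex and nonincreasing, so that $g(t)-g(t+1)\le2g(\lfloor t/2\rfloor)/t$ and $g(\lfloor t/2\rfloor)^2\le2G(T)/t$. Part 2 holds for causal linear shock processes whose coefficients $\Psi_\ell$ have $\sum_\ell\sqrt\ell\,\|\Psi_\ell\|_{\rm op}$ bounded.

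**Theorem 5.3** (Upper bound for forecasting). *Suppose also that Assumption 5.1 holds and $m\le T/5$. For $\delta\in(0,1)$, with probability at least $1-\delta-2e^{-4k}$,*
$$
(\hat\mu_T-\mu_T)^2\le C\,\frac{\sigma^2k}T\log\frac2\delta .
$$

### 5.2 Comparison to earlier unit-root bounds

The table takes $\sigma=1$ and suppresses logarithms.

| Loss | From [MS24] | Minimax rate |
|---|---|---|
| Euclidean error | $s^{3/2}/T$ | $s/T$ |
| $\ell_1$ error | $s^2/T$ | $s^{3/2}/T$ |
| In-sample loss | $s^2/T$ | $s/T$ |
| Squared forecast error | $s^4/T$ | $s/T$ |

The entry $s^4/T$ follows from their $\ell_1$ bound by Hölder's inequality. The two sets of assumptions are not nested. We allow a continuum of persistence levels and sparsity up to $k\asymp T$. The analysis of [MS24] allows sub-exponential shocks and also discusses cointegrated covariates, neither of which we cover. Our lower bound on $\operatorname{Cov}(e)$ is also stronger than a lower bound on long-run variance alone.

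## 6 Risk lower bounds

The first lower bound holds for each collection of impulse responses separately, even when they are known to the estimator.

**Theorem 6.1** (Lower bound for estimation and in-sample fit). *Fix regular $g_1,\dots,g_p$ in the Gaussian model. Let $p\ge4s$ and $\lceil C_0k\rceil\le T/2$. Take any estimator and any one of the three inequalities in (5.2). For some $s$-sparse $\beta$, the reverse inequality, with $c$ in place of $C$, holds with probability at least $1/40$.*

**Theorem 6.2** (Lower bound for forecasting). *In the setting of Theorem 6.1, let all covariates be random walks. For every forecaster $\hat\mu_T$, there are $\alpha$ and an $s$-sparse $\beta$ such that*
$$
\mathbb P\big\{(\hat\mu_T-\mu_T)^2\ge c\,\sigma^2k/T\big\}\ge c .
$$

Finally, let $\tilde\beta$ minimize $\frac12\|P(y-Xb)\|^2+\Lambda\|b\|_1$. The customary analysis chooses $\Lambda$ so that $\Lambda\ge2\|X^\top Pu\|_\infty$ with high probability. For random walks, this means $\sigma T$ times a logarithmic factor.

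**Proposition 6.3** (Lower bound for the customary penalty). *Consider random walks in the Gaussian model, with $C\le s\le\min\{p,T/2\}$. Fix $\Lambda\ge\sigma T$. For some $s$-sparse $\beta$, with probability at least $\frac34-\mathbb P\{2\|X^\top Pu\|_\infty>\Lambda\}$,*
$$
\|\tilde\beta-\beta\|_1\ge c\,\frac{\Lambda s^2}{T^2},\qquad \|\tilde\beta-\beta\|\ge c\,\frac{\Lambda s^{3/2}}{T^2}.
$$

## 7 Key proof ideas

This section gives intuition only. Appendices A and B contain the complete proofs.

### 7.1 Upper bounds

For a random walk, a few low frequencies carry most of $\|PXv\|^2$, so this quantity does not concentrate. By Lemma 4.2, $\|Q_mXv\|^2$ concentrates like a sum over $m$ independent trajectories, with failure probability $e^{-cm}$. Once $m\gtrsim k$, this survives a union bound over sparse directions. This is the sparse counterpart of the condition $m\gtrsim n$ in [TFS22].

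We then split the noise term as
$$
u^\top PX\Delta=u^\top Q_mX\Delta+\langle(I-Q_m)u,\,PX\Delta\rangle. \tag{7.1}
$$
The second part is what makes $\|X^\top Pu\|_\infty$ large. It involves only $m$ coordinates of the noise, so the squared loss absorbs it at a cost of order $\sigma^2m$. The penalty need only control the first part.

### 7.2 Lower bounds

Consider random walks, $\sigma=1$, and a packing of sparse vectors of norm $R$. The pairwise Kullback–Leibler divergences are of order $R^2T^2$. The usual form of Fano's inequality therefore gives only $R\gtrsim\sqrt k/T$.

However, $X\beta$ is itself a random walk with step size $R$. Its covariance has eigenvalues of order $R^2T^2/l^2$ for $l\ge1$, which is the spectrum behind the lower bound of [TFS22]. Only about $RT$ of them exceed the noise level. The responses thus carry at most
$$
\sum_l\log(1+CR^2T^2/l^2)\lesssim RT
$$
units of information about $\beta$. Identifying $\beta$ requires order $k$ units, which forces $R\gtrsim k/T$.

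## 8 Concluding remarks

Persistence helps a sparse regression only up to the time scale $T/k$. Covariates whose memory exceeds that scale are all as informative as random walks. Standardizing at that scale makes the Lasso optimal across the whole range of persistence.

Several questions remain. Our tuning uses $\sigma$ and $\kappa$, and our forecaster also uses $s$, so a fully data-driven procedure is desirable. We have proved the forecasting lower bound only for random walks. Heavy-tailed shocks may be accessible through small-ball arguments, and higher orders of integration through removing polynomial trends within blocks.

## A Analysis for upper bounds

### A.1 Preliminaries

**Hanson–Wright inequality** [RV13]. For $\eta$ as in Assumption 3.1, a matrix $A$ and $z>0$,
$$
\mathbb P\{|\eta^\top A\eta-\mathbb E\,\eta^\top A\eta|>z\}\le2\exp\Big(-c\min\Big\{\frac{z^2}{\|A\|_F^2},\frac z{\|A\|_{\rm op}}\Big\}\Big).
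$$
We apply it only to quadratic forms in the finite vector $(e,u)$. The countable case therefore follows by truncating $\eta$ and passing to the $L^2$ limit.

**Sparse nets.** For $r\le p$, take a $\frac14$-net of the unit sphere of each $r$-dimensional coordinate subspace. The union $\mathcal N_r$ can be chosen with at most $(9ep/r)^r$ points. For any linear or quadratic form, the supremum of its absolute value over $r$-sparse unit vectors is at most twice the maximum over $\mathcal N_r$.

**Sorting.** Grouping the coordinates of $\theta\in\mathbb R^p$ by decreasing magnitude writes $\theta=\sum_{i\ge0}\theta^{(i)}$, with disjoint $r$-sparse pieces satisfying
$$
\sum_{i\ge1}\|\theta^{(i)}\|\le\|\theta\|_1/\sqrt r. \tag{A.1}
$$

**Regular responses.** If $g$ is regular, then $\bar g$ is nonincreasing and $g\le\bar g\le\kappa g$. Also $|g(a)-g(b)|\le\bar g(a)-\bar g(b)$ for $0\le a\le b$. Since the running averages of $\bar g^2$ are nonincreasing,
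$$
G(h)\le G(h')\le2\kappa^2\frac{h'}hG(h)\qquad\text{for }1\le h\le h'. \tag{A.2}
$$
For an integer $h\ge1$, telescoping gives
$$
\sum_{a\ge0}\big(\bar g(a)-\bar g(a+h)\big)^2\le\sum_{a\ge0}\big(\bar g(a)^2-\bar g(a+h)^2\big)\le\kappa^2G(h). \tag{A.3}
$$

### A.2 Proof of Lemma 4.2

Drop the indices $j$ and $m$. Put $h=\lceil T/m\rceil$ and $G=G(h)=G(T/m)$.

*Frobenius norm.* Fix a block of length $\ell\ge2$, and restrict column $\tau$ of $L$ to it.

Suppose first that $\tau$ is the $(i+1)$-th time in the block. The restriction consists of $i$ zeros followed by $g(0),\dots,g(\ell-i-1)$. By Cauchy–Schwarz, its squared norm after centering lies between $\frac i\ell G(\ell-i)$ and $G$. These columns therefore contribute at most $\ell G$ in total. By (A.2), those with $1\le i\le\ell/2$ already contribute at least $c\ell G$.

If $\tau$ precedes the start of the block by $a\ge1$ steps, the centered restriction has squared norm at most $\ell(\bar g(a)-\bar g(a+h))^2$. By (A.3), these columns contribute at most $\kappa^2\ell G$. Later columns vanish on the block. Summing over blocks proves the first claim.

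*Operator norm.* Write $L=L'+L''$, where $L'$ keeps the lags below $h$. The operator norm of a Toeplitz matrix is at most the $\ell_1$ norm of its defining sequence. Hence
$$
\|L'\|_{\rm op}\le\sum_{t<h}g(t)\le\sqrt{hG}. \tag{A.4}
$$
Let $(\nabla z)_t=z_t-z_{t-1}$, with $z_0=0$. Comparing each entry of $z$ with the first entry of its block gives $\|Qz\|\le h\|\nabla z\|$. The matrix $\nabla L''$ is Toeplitz, and its sequence has $\ell_1$ norm at most
$$
g(h)+\bar g(h)\le2\bar g(h)\le2\kappa\sqrt{G/h}.
$$
Thus $\|QL\|_{\rm op}\le(1+2\kappa)\sqrt{hG}$. Since $h\le2T/m$, the second claim follows from the first. ∎

### A.3 Design and noise

Write $Q=Q_m$, $\hat W=\operatorname{diag}(\hat w_j)$ and $\hat Z=QX\hat W^{-1}$.

**Lemma A.1.** *There are constants $C_0\ge16$ and $C_2$ such that, if $C_0k\le m\le T/2$, the following hold together with probability at least $1-e^{-4k}$:*

(a) $cTG_j(T/m)\le\hat w_j^2\le CTG_j(T/m)$ *for all $j$;*

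(b) $\|\hat Z\theta\|\ge c\|\theta\|$ *whenever* $\|\theta\|_1\le6\sqrt s\|\theta\|$;

(c) $|u^\top\hat Z\theta|\le C_2\sigma\sqrt m\,(\|\theta\|+\|\theta\|_1/\sqrt s)$ *for all $\theta$;*

(d) $\|(I-Q)u\|\le C_2\sigma\sqrt m$.

*Proof.* Let $w_j=\|QL_j\|_F$ and $Z=QX\operatorname{diag}(w_j)^{-1}$. For a unit vector $v$, we have $Zv=F_ve$, where $F_v$ is the block row with blocks $v_jQL_j/w_j$. Since $F_vF_v^\top=\sum_jv_j^2QL_jL_j^\top Q/w_j^2$, Lemma 4.2 gives
$$
\|F_v\|_F=1,\qquad\|F_v\|_{\rm op}\le C/\sqrt m .
$$
Put $r=\min\{p,\lceil3600\kappa^8s\rceil\}$. Then $\log|\mathcal N_r|\le Ck$.

*Design.* Assumption 3.1 gives $\mathbb E\|Zv\|^2\in[\kappa^{-2},\kappa^2]$. The matrix $M_e^\top F_v^\top F_vM_e$ has operator norm at most $C/m$ and Frobenius norm at most $C/\sqrt m$. By Hanson–Wright, $\|Zv\|^2$ is within $1/(4\kappa^2)$ of its mean, except with probability $2e^{-cm}$. Apply this on $\mathcal N_r$. Except with probability $2e^{Ck-cm}$,
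$$
\frac1{2\kappa^2}\le\|Zv\|^2\le2\kappa^2\qquad\text{for all $r$-sparse unit }v .
$$
Taking coordinate vectors puts $\hat w_j^2/w_j^2$ in the same interval, which proves (a).

It follows that $(2\kappa^2)^{-1}\le\|\hat Zv\|\le2\kappa^2$ for $r$-sparse unit $v$. If $r=p$, this proves (b). Otherwise, for $\theta$ as in (b), inequality (A.1) gives
$$
\|\hat Z\theta\|\ge\frac{\|\theta\|}{2\kappa^2}-\frac52\kappa^2\frac{\|\theta\|_1}{\sqrt r}\ge\frac{\|\theta\|}{4\kappa^2}.
$$

*Mean of the noise term.* Centering within blocks creates a bias, which we now bound. Take $j\notin U$, and split $L_j=L_j'+L_j''$ as in Section A.2. The $t$-th entry of $QL_j''e_{\cdot,j}$ involves only shocks before time $t$, because blocks have length at most $h$. The $t$-th entry of $L_j'e_{\cdot,j}$ involves only shocks up to time $t$. Both are uncorrelated with $u_t$, so
$$
\mathbb E\,u^\top QX_j=-\mathbb E\,u^\top(I-Q)L_j'e_{\cdot,j}.
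$$
Let $F_v'$ have blocks $v_jL_j'/w_j$ for $j\notin U$, and zero blocks otherwise. By (A.4), $\|F_v'\|_{\rm op}\le C/\sqrt m$. Since $I-Q$ has rank $m$, the covariates outside $U$ contribute to $|\mathbb E\,u^\top Zv|$ at most
$$
\big(\mathbb E\|(I-Q)u\|^2\big)^{1/2}\big(\mathbb E\|(I-Q)F_v'e\|^2\big)^{1/2}\le C\sigma\sqrt m .
$$
The covariates in $U$ share one matrix $QL_j$, whose entries lie in $[-1,1]$, and one weight $w\ge cT/\sqrt m$. They contribute at most
$$
w^{-1}\sum_{t,\tau}\|\mathbb E[u_te_{\tau,U}]\|\le C\sigma\sqrt m.
$$

*Fluctuation of the noise term.* The matrix $\sigma M_u^\top F_vM_e$ has Frobenius norm at most $C\sigma$ and operator norm at most $C\sigma/\sqrt m$. Thus $u^\top Zv$ is within $\sigma\sqrt m$ of its mean, except with probability $2e^{-cm}$. A union bound over $\mathcal N_r$, together with the bounds on $\hat w_j/w_j$, gives $|u^\top\hat Zv|\le C\sigma\sqrt m\|v\|$ for all $s$-sparse $v$. Now (A.1), with $s$ in place of $r$, proves (c).

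Finally, $\|(I-Q)u\|^2$ is a quadratic form in $\eta$ of rank at most $m$ and operator norm at most $\kappa^2\sigma^2$. Hanson–Wright gives (d), except with probability $2e^{-cm}$.

The total failure probability is at most $6e^{Ck-cm}$. This is at most $e^{-4k}$ when $C_0$ is large. ∎

### A.4 Proof of Theorem 5.1

Work on the event of Lemma A.1. Take $C_1=2C_2$, and put $\theta=\hat W\Delta$ and $a=\lambda\sqrt s=C_1\sigma\sqrt m$. Comparing the objective (5.1) at $\hat\beta$ and at the $s$-sparse vector $\beta$ gives
$$
\tfrac12\|PX\Delta\|^2\le u^\top PX\Delta+2a\|\theta\|-\lambda\|\theta\|_1 .
$$
By (7.1), (c) and (d),
$$
u^\top PX\Delta\le\tfrac a2\|\theta\|+\tfrac\lambda2\|\theta\|_1+\tfrac14a^2+\tfrac14\|PX\Delta\|^2 .
$$
Therefore
$$
\tfrac14\|PX\Delta\|^2+\tfrac\lambda2\|\theta\|_1\le\tfrac14a^2+\tfrac52a\|\theta\|. \tag{A.5}
$$
If $\|\theta\|\ge a/2$, the right side is at most $3a\|\theta\|$, so $\|\theta\|_1\le6\sqrt s\|\theta\|$. Then (b) gives $\|PX\Delta\|\ge\|\hat Z\theta\|\ge c\|\theta\|$, and (A.5) yields $\|\theta\|\le Ca$. The same conclusion is trivial if $\|\theta\|<a/2$.

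Substituting it into (A.5) gives $\|PX\Delta\|\le Ca$ and $\|\theta\|_1\le Ca\sqrt s$. By (a) and (A.2), $\hat w_j^2\ge cTG_j(T/k)$. Since $a^2\le C\sigma^2k$, all three bounds follow. ∎

### A.5 Proof of Corollary 5.2

The numbers $k_r=r\log(ep/r)$ increase with $r\le p$ and satisfy $k_r\ge r$. Hence $\sum_{r\ge s}e^{-4k_r}\le e^{-k}$. Outside an event of this probability, Lemma A.1 holds at every level $r\in[s,\bar s]$.

For these $r$, Section A.4 gives $\|\hat W_r(\hat\beta^{(r)}-\beta)\|\le C\sigma\sqrt{m_r}$, and part (a) gives $\hat W_r\preceq C\hat W_s$. So $s$ passes the test when $C_3$ is large, and $\hat s\le s$. Applying the test for $\hat s$ with $r'=s$ gives $\|\hat W_s(\hat\beta^{(\hat s)}-\beta)\|\le C\sigma\sqrt{m_s}$. Part (a) and (A.2) finish the proof. ∎

### A.6 Proof of Theorem 5.3

Truncating an impulse response preserves regularity, so Theorem 5.1 applies to the first half of the sample. Put $D=\operatorname{diag}(G_j(h)^{1/2})$. By (A.2), with probability at least $1-e^{-4k}$,
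$$
\|D\Delta\|+\|D\Delta\|_1/\sqrt s\le C\sigma\sqrt{k/T}. \tag{A.6}
$$
Let $\bar x$ and $\bar u$ denote averages over $T-h\le t<T$. Then
$$
\hat\mu_T-\mu_T=\langle D\Delta,\zeta\rangle+\bar u,\qquad\zeta=D^{-1}(x_T-\bar x).
$$

The coefficient of $e_{T-n,j}$ in $(x_T-\bar x)_j$ is
$$
f_j(n)=g_j(n)-\frac1h\sum_{i=1}^hg_j(n-i),\qquad0\le n<T .
$$
For $n<h$, we have $|f_j(n)|\le g_j(n)+\sqrt{G_j(h)/h}$. For $n\ge h$, we have $|f_j(n)|\le\bar g_j(n-h)-\bar g_j(n)$. By (A.3), $\sum_nf_j(n)^2\le CG_j(h)$.

Since $m\ge16$, we have $h\le T/8$. Part 1 of Assumption 5.1 and (A.2) then give
$$
\sum_{T/4\le n<T}f_j(n)^2\le\kappa^2h^2G_j(T)/T^2\le CG_j(h)/m .
$$
Different coordinates of $\zeta$ use disjoint coordinates of $e$. The map $e\mapsto\zeta$ therefore has operator norm at most $C$. Its restriction to shocks at times $t\le3T/4$ has norm at most $C/\sqrt m$.

By part 2 of Assumption 5.1, we can now write
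$$
\zeta=A\eta_J+B\eta_{J^c},\qquad\|A\|_{\rm op}\le C/\sqrt m,\qquad\|B\|_{\rm op}\le C .
$$
A sub-Gaussian tail bound over $\mathcal N_s$ shows that, with probability at least $1-e^{-4k}$, we have $|\langle v,A\eta_J\rangle|\le C$ for all $s$-sparse unit $v$. Together with (A.1) and (A.6), this gives $|\langle D\Delta,A\eta_J\rangle|\le C\sigma\sqrt{k/T}$.

The vector $\Delta$ is a function of $\eta_J$. Conditionally on $\eta_J$, the term $\langle D\Delta,B\eta_{J^c}\rangle$ thus has sub-Gaussian norm at most $C\|D\Delta\|$. Finally, $\bar u$ has sub-Gaussian norm at most $C\sigma/\sqrt h\le C\sigma\sqrt{k/T}$. Bounding these last two terms with failure probability $\delta/2$ each proves the theorem. ∎

## B Analysis for lower bounds

### B.1 Preliminaries

**Packing** [Mas07, Lemma 4.10]. If $p\ge4s$, there is a set $\mathcal V\subset\{0,1\}^p$ of vectors with exactly $s$ ones, with pairwise Hamming distances at least $s/2$, such that $\log|\mathcal V|\ge ck$.

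**Fano's inequality.** Let $V$ be uniform on $\mathcal V$, where $|\mathcal V|\ge2$. If $V$ can be recovered from data $\mathcal D$ with error probability at most $1/20$, then
$$
I(V;\mathcal D)\ge\tfrac{19}{20}\log|\mathcal V|-0.2\ge\tfrac12\log|\mathcal V|. \tag{B.1}
$$

**Gaussian range approximation** [HMT11, Theorem 10.5]. Let $B$ be a $T\times T$ matrix with singular values $\sigma_l(B)$. Let $\Omega$ be a $T\times(n+q)$ standard Gaussian matrix, where $n,q\ge2$ and $n+q\le T$. If $\Pi$ is the orthogonal projection onto the range of $B\Omega$, then
$$
\mathbb E\|(I-\Pi)B\|_F\le\Big(1+\frac n{q-1}\Big)^{1/2}\Big(\sum_{l>n}\sigma_l(B)^2\Big)^{1/2}. \tag{B.2}
$$

### B.2 Proof of Theorem 6.1

For $\varepsilon\in(0,1)$ and $v\in\mathcal V$, define
$$
\beta^v_j=\sigma v_j\sqrt{\frac{\varepsilon k}{sT\,G_j(T/k)}}.
$$
Then $|\beta^v|_{2,k}^2=\varepsilon\sigma^2k/T$. Take $\alpha=0$ and $\beta=\beta^V$, with $V$ uniform on $\mathcal V$ and independent of $(e,u)$.

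**Lemma B.1.** *For a sufficiently small constant $\varepsilon$, we have $I(V;X,y)\le\frac14\log|\mathcal V|$.*

*Proof.* The covariance of $y$ is $\sigma^2(I+K)$, where $K=\sigma^{-2}\sum_j\mathbb E[\beta_j^2]L_jL_j^\top$. Write $\mathsf h$ for differential entropy. Since $V$ is independent of $X$, and Gaussians maximize entropy for a given covariance,
$$
I(V;X,y)=\mathsf h(y\mid X)-\mathsf h(u)\le\mathsf h(y)-\mathsf h(u)\le\tfrac12\log\det(I+K).
$$
Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $K$. For an integer $1\le n\le k$, the projection $Q_n$ has rank $T-n$. Lemma 4.2 and (A.2) therefore give
$$
\sum_{l>n}\nu_l\le\operatorname{tr}(Q_nK)\le\frac{CT}{\sigma^2}\sum_j\mathbb E[\beta_j^2]\,G_j(T/n)\le\frac{C\varepsilon k^2}n .
$$
Similarly, $\|L_j\|_F^2\le TG_j(T)$ gives $\nu_1\le\operatorname{tr}K\le C\varepsilon k^2$.

Taking $n=\lfloor l/2\rfloor$ shows that $\nu_l\le C\varepsilon k^2/l^2$ for $2\le l\le k$. Taking $n=\lfloor k\rfloor$ shows that the remaining eigenvalues sum to at most $C\varepsilon k$. Since $\int_0^\infty\log(1+a^2/z^2)\,dz=\pi a$,
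$$
\log\det(I+K)\le\sum_{l\ge1}\log\Big(1+\frac{C\varepsilon k^2}{l^2}\Big)+C\varepsilon k\le C\sqrt\varepsilon\,k .
$$
The claim follows from $\log|\mathcal V|\ge ck$. ∎

Fix this $\varepsilon$. By (B.1), no procedure recovers $V$ with error probability at most $1/20$. For $v\ne v'$, the difference $d=\beta^v-\beta^{v'}$ satisfies
$$
|d|_{2,k}^2\ge\frac{\varepsilon\sigma^2k}{2T},\qquad|d|_{1,k}^2\ge\frac{\varepsilon\sigma^2sk}{4T}.
$$
It is also $2s$-sparse. Apply Lemma A.1(a,b) with $m=\lceil C_0k\rceil$, together with (A.2). This gives $\|PXd\|^2\ge c\sigma^2k$ for all such pairs, except with probability $e^{-4k}<1/40$.

Suppose that, in one of the three metrics, an estimator were within less than half the separation of each $\beta^v$ with probability at least $39/40$. Rounding it to the nearest $\beta^v$ would recover $V$ with error probability at most $1/20$, a contradiction. ∎

### B.3 Proof of Theorem 6.2

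Keep the vectors $\beta^v$ from Section B.2, and put $R_0=\sigma^2k/T$.

*Mean squared error.* Suppose a forecaster has mean squared error at most $R$ for every $\alpha$ and every $\beta^v$. Run the model with $\alpha=0$ and $\beta=\beta^V$ for $T'=NT$ steps, where $N$ is an integer to be chosen. In this step, $X$ and $y$ denote the longer sample.

For $T\le t\le T'$, consider the shifted window
$$
(x_{t-T+i}-x_{t-T},\ y_{t-T+i})_{i=1}^T,\qquad x_0=0 .
$$
Given $V$ and $x_{t-T}$, this window follows the original model with intercept $\langle x_{t-T},\beta\rangle$. Applying the forecaster to it predicts $y_t$ from $(X,y_{<t})$ with mean squared error at most $\sigma^2+R$. The Gaussian entropy bound then gives
$$
I(V;y_t\mid X,y_{<t})\le\tfrac12\log(1+R/\sigma^2)\le R/(2\sigma^2).
$$
Shocks after time $T$ are independent of $V$ and of the first $T$ observations. The chain rule and Lemma B.1 therefore imply
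$$
I(V;X,y)\le\tfrac14\log|\mathcal V|+T'R/(2\sigma^2).
$$
On the other hand, the $\beta^v$ are separated by at least $c\sigma k/T$ in Euclidean norm. On the longer sample, Theorem 5.1 estimates $\beta$ to within $C\sigma k/T'$ with probability at least $19/20$. If $N$ is a large constant, this recovers $V$. Then (B.1) forces $R\ge cR_0$.

*From expectation to probability.* Suppose that, for some $\gamma\in(0,1)$, a forecaster satisfies
$$
\mathbb P\{(\hat\mu_T-\mu_T)^2\ge\gamma R_0\}<\gamma\qquad\text{for all $\alpha$ and all }\beta^v .
$$
Let $\bar y$ be the mean of the last $h=\lceil T/k\rceil$ observed responses. Then $\bar y-\mu_T$ is a centered Gaussian with variance at most $\sigma^2/h+h\|\beta^v\|^2\le2R_0$.

Project $\hat\mu_T$ onto the interval $\bar y\pm\gamma^{-1/4}\sqrt{R_0}$. When $\mu_T$ lies in this interval, the new error is at most $\min\{|\hat\mu_T-\mu_T|,\,2\gamma^{-1/4}\sqrt{R_0}\}$. Otherwise it is at most $2|\bar y-\mu_T|$. The new mean squared error is therefore at most
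$$
\gamma R_0+4\sqrt\gamma R_0+\frac{4\sqrt\gamma}{R_0}\,\mathbb E(\bar y-\mu_T)^4\le53\sqrt\gamma R_0 .
$$
For a small constant $\gamma$, this contradicts the first step. ∎

### B.4 Proof of Proposition 6.3

Let $S=\{1,\dots,s\}$ and $\Gamma=X_S^\top PX_S$, which is almost surely invertible. The law of $X_S$ is invariant under right multiplication by orthogonal matrices. Hence $\mathbf 1^\top\Gamma^{-1}\mathbf 1$ has the law of $s(\Gamma^{-1})_{11}=s/d^2$, where $d$ is the distance from $PX_1$ to the span of $PX_2,\dots,PX_s$.

Let $\Pi$ project onto that span, and put $B=PL_1$. Then $\mathbb E[d^2\mid\Pi]=\|(I-\Pi)B\|_F^2$. Apply (B.2) with $n=\lfloor(s-2)/2\rfloor$ and $q=s-1-n\ge n+1$. The matrix $B-Q_nL_1=(I-Q_n)B$ has rank at most $n$, so Lemma 4.2 gives
$$
\mathbb E\,d\le\sqrt2\,\|Q_nL_1\|_F\le CT/\sqrt s .
$$
By Markov's inequality, $\|\Gamma^{-1/2}\mathbf 1\|\ge cs/T$ with probability at least $0.9$. Also, $\|\Gamma^{-1/2}X_S^\top Pu\|^2$ has the law of $\sigma^2\chi_s^2$, so it is at most $10\sigma^2s$ with probability at least $0.9$.

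Put $z=\Lambda\mathbf 1-X_S^\top Pu$. Since $\Lambda\ge\sigma T$ and $s\ge C$, on these two events
$$
z^\top\Gamma^{-1}z\ge c\Lambda^2s^2/T^2 .
$$
Take $\beta=a\mathbf 1_S$, with the deterministic number $a$ so large that $\|\Gamma^{-1}z\|_\infty\le a$ with probability at least $0.95$. On that event, subtracting $\Gamma^{-1}z$ from $\beta_S$ keeps all coefficients nonnegative. It therefore lowers the Lasso objective by exactly $\frac12z^\top\Gamma^{-1}z$.

The minimizer lowers the objective by at least as much. Put $\Delta=\tilde\beta-\beta$. If $2\|X^\top Pu\|_\infty\le\Lambda$, its decrease is at most
$$
\tfrac\Lambda2\|\Delta\|_1+\Lambda\big(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big)\le\tfrac32\Lambda\|\Delta_S\|_1 .
$$
Thus $\|\Delta_S\|_1\ge c\Lambda s^2/T^2$. Since $\|\Delta\|\ge\|\Delta_S\|_1/\sqrt s$, both claims follow. ∎
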